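# A Gaussian convergence law for the HSS and modified Newton-HSS methods on non-trapping convection-dominated problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical convergence bound for the Hermitian and skew-Hermitian splitting (HSS) method ignores the skew-Hermitian part, and it does not explain the behaviour of the method under strong convection. We determine the worst-case convergence for centered difference discretizations of convection-diffusion equations with mesh size $h$, convection strength $q$ and a smooth non-trapping flow. Let $\sqrt q\ll h^{-1}\ll q$, and let the HSS parameter satisfy $h\sqrt q\ll\alpha\ll h^2q^{3/2}$. The worst-case residual reduction after $t\sqrt q$ iterations, in the natural norm of the method, then tends to $\exp(-4t^2/P)$, where $P$ is an explicit constant of the flow. For linear problems no other parameter does better. The exact constant requires a condition on the streamlines that graze the boundary; without it we obtain two-sided Gaussian bounds. If the reaction term is monotone with bounded derivative, the same law holds for the modified Newton-HSS method, whatever the forcing terms. For linear problems we also find the order of the optimal iteration count for all $q\ge1$ and all small $h$.

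**Keywords** Hermitian and skew-Hermitian splitting · Modified Newton-HSS method · Convection-diffusion equation · Optimal parameter · Superlinear convergence · Convergence analysis

## 1 Introduction

We consider large sparse systems

$$F(u)=0 \tag{1}$$

whose Jacobian matrices are non-Hermitian and positive definite. For a linear system with Hermitian part $H$ and skew-Hermitian part $S$, the HSS method of Bai, Golub and Ng [1] alternates between solves with $\alpha I+H$ and $\alpha I+S$. We call one pair of solves a *sweep*. In a suitable norm, each sweep multiplies the error by at most

$$\sigma(\alpha)=\max_{\lambda\in\operatorname{sp}(H)}\frac{|\alpha-\lambda|}{\alpha+\lambda}. \tag{2}$$

Bai and Guo [2] used HSS as the inner iteration of Newton's method, and Guo and Duff [3] analyzed the resulting method semilocally and globally. Wu and Chen [4] obtained the modified Newton-HSS (MN-HSS) method by using each Jacobian for two steps, as in [5]. The convergence rates in these papers rest on the contraction factor of a single sweep.

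The standard test problem is

$$-\Delta u+q\,b\cdot\nabla u+g(x,u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{3}$$

discretized with mesh size $h$ and multiplied by $h^2$. Here (2) recommends a parameter of order $h$ and predicts $O(h^{-1}\ln(1/\varepsilon))$ sweeps for tolerance $\varepsilon$, whatever the value of $q$. It was noticed in [1] that strong convection makes the method much faster than this. The tables of [4] show a more precise phenomenon. With $\alpha$ near $3$, the total number of sweeps is almost independent of both the mesh and the forcing term, and it grows slowly with $q$.

Earlier work on the parameter includes exact results for certain two-by-two block matrices [6] and estimation procedures such as [7]. Mesh-independent convergence has been proved for preconditioned HSS with fixed convection [8]. The effect of nonnormality in (3) is studied in [9], and for GMRES in [10]. We know of no earlier result that gives the iteration count of HSS itself as convection grows.

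In this paper we prove a law that accounts for the phenomenon. Suppose that the flow is non-trapping, that the streamlines grazing the boundary satisfy a condition given in Section 2, and that $g_u$ is nonnegative and bounded. Let

$$\sqrt q\ll h^{-1}\ll q,\qquad h\sqrt q\ll\alpha\ll h^2q^{3/2}. \tag{4}$$

Then, in the natural norm of the method, the worst-case residual reduction after $t\sqrt q$ sweeps tends to $\exp(-4t^2/P)$. A fixed tolerance $\varepsilon$ therefore takes

$$\Big(\tfrac12+o(1)\Big)\sqrt{P\,q\ln(1/\varepsilon)} \tag{5}$$

sweeps. The constant $P$ is given by a variational formula along the streamlines. The count (5) involves neither $h$, nor $\alpha$, nor the forcing terms, and for linear problems no choice of $\alpha$ improves it. Formula (5) has no fitted constant, and it is within 9% of all 27 MN-HSS counts reported for (3) in [4].

The mechanism is a competition between transport and damping. Put $a=\alpha/h^2$. In a uniform flow of unit speed, a wave packet of frequency $\omega$ moves about $2a/(q\omega^2)$ per sweep and loses a fraction $2\omega^2/a$ of its amplitude. The product $4/q$ is independent of $a$ and $\omega$. The worst packet is the one that just stays in the domain until the last sweep.

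Several of our tools are classical. The energy identity for alternating splittings goes back to Kellogg [11]. Weights that vary monotonically along a non-trapping flow are standard for convection-dominated problems [12], and their construction from flow tubes follows [13]. The use of defect measures to relate decay to damping along rays comes from the theory of damped waves [14]. Group velocity and sawtooth waves of centered differences are discussed in [15].

Section 2 describes the method and defines the constants. Sections 3 and 4 contain the upper and lower bounds for HSS. Section 5 gives the convergence theorems, Section 6 gives examples, and Section 7 concludes.

## 2 The modified Newton-HSS method and the flow constants

Let $\Omega\subset\mathbb R^d$ be bounded and open, let $b\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, and let $q\ge1$. We write the convective term as $qLu$ with $L=b\cdot\nabla+\frac12\operatorname{div}b$. For incompressible flows this is the term in (3).

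Grid functions are defined on $\Omega\cap h\mathbb Z^d$ and extended by zero. Put $\langle u,v\rangle=h^d\sum_xu(x)\overline{v(x)}$ and $\nabla_ju(x)=(u(x+he_j)-u(x))/h$. Let $H$ be the usual $(2d+1)$-point Dirichlet discretization of $-\Delta$, and let $S=qD$, where

$$Du(x)=\frac1{2h}\sum_{j=1}^d\Big[b_j(x+\tfrac h2e_j)u(x+he_j)-b_j(x-\tfrac h2e_j)u(x-he_j)\Big].$$

Then $D$ is skew-symmetric, and

$$\langle Hu,u\rangle=\|\nabla u\|^2,\qquad \|H\|\le\Lambda:=4dh^{-2},\qquad \|u\|+\|Du\|\le C\|\nabla u\|. \tag{6}$$

The last bound uses the discrete Poincaré inequality. The system (1) is

$$F(u)=Hu+Su+g(\cdot,u)=0.$$

We do not multiply it by $h^2$. Thus the parameter $\alpha$ of [1, 4] corresponds to the shift $a=\alpha/h^2$. Scalar multiples of the identity are written as scalars.

**Algorithm 2.1** MN-HSS, indexed by the total number $k$ of sweeps

1. Choose a real vector $u_0$ and $\alpha>0$. Set $k=0$.
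2. In each outer step, set $\Gamma=\operatorname{diag}g_u(\cdot,u_k)$ and perform 2.1–2.2 twice.

   2.1. Set $r=F(u_k)$.

   2.2. Until the inner stopping rule is met, and at least once, do
   $$s_k=-2a(a+S)^{-1}(a+H+\Gamma)^{-1}r,\qquad u_{k+1}=u_k+s_k,$$
   $$r\leftarrow r+(H+\Gamma+S)s_k,\qquad k\leftarrow k+1.$$

This is Algorithm 2.1 of [4] in residual form. Performing 2.1–2.2 once gives Newton-HSS. Our results hold for any number of repetitions and any inner stopping rule.

We measure residuals by

$$\|r\|_\alpha=\|a(a+H)^{-1}r\|,\qquad \frac{\|r\|}{1+4d/\alpha}\le\|r\|_\alpha\le\|r\|. \tag{7}$$

Define

$$\mathcal C(Z)=(a-Z)(a+Z)^{-1},\qquad T=\mathcal C(H)\mathcal C(S),\qquad \rho_k=\|T^k\|.$$

The matrix $\mathcal C(S)$ is unitary and $\|\mathcal C(H)\|\le1$, so $\rho_k$ is nonincreasing. Moreover,

$$2a(a+H)^{-1}(H+S)(a+S)^{-1}=I-T. \tag{8}$$

Hence, when $g_u=0$, the worst-case residual reduction in the norm (7) is exactly $\rho_k$. The same is true of the error $e$ in the norm $\|(a+S)e\|$ of [1]. In the nonlinear case we put

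$$R_k=\sup_{F(u_0)\ne0}\frac{\|F(u_k)\|_\alpha}{\|F(u_0)\|_\alpha}.$$

**Assumption 2.1**

(A1) (THE NON-TRAPPING CONDITION) *There is a smooth function $\varphi_0$ with $b\cdot\nabla\varphi_0>0$ on $\overline\Omega$.*

(A2) (THE REACTION CONDITION) *The real function $g$ is $C^1$ in $u$, and $0\le g_u\le\ell$ for a fixed constant $\ell$.*

Condition (A1) is assumed throughout, except in Remark 5.1. A *ray* is a solution of

$$\dot\gamma=b(\gamma),\qquad \dot\xi=-b'(\gamma)^T\xi.$$

The corresponding vector field on $\mathbb R^d\times\mathbb R^d$ is denoted by $X_b$. The quantity $\lambda(x,\xi)=b(x)\cdot\xi$ is constant along rays. Define

$$P=\sup\frac{s_*^2}{\int_0^{s_*}|\xi(s)|^2\,ds}, \tag{9}$$

where the supremum is over all rays with $\lambda=1$ and $\gamma([0,s_*])\subset\Omega$. By the Cauchy–Schwarz inequality each quotient is at most $\int|b(\gamma)|^2ds$. Thus $0<P<\infty$ by (A1).

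A *streamline* is a maximal trajectory $\gamma:[s_-,s_+]\to\overline\Omega$, possibly a single point. It is *grazing* if $\gamma(s)\in\partial\Omega$ for some $s\in(s_-,s_+)$. Let $P_\partial$ be the supremum of $\int|b(\gamma)|^2ds$ over grazing streamlines, with $P_\partial=0$ if there are none. Put

$$\bar P=\max\{P,P_\partial\}.$$

The condition mentioned in the introduction is $P_\partial\le P$. It holds if no streamline is grazing, and for every uniform flow in a box.

Asymptotic statements concern sequences of problems with $h\to0$, and $A\ll B$ means $A/B\to0$. Except in Theorem 5.2 and Remark 5.1, the velocity may vary along the sequence if it converges in $C_c^\infty$. Condition (A1) and the constants then refer to its limit $b$.

## 3 Upper bound for the HSS method

We consider triples of grid functions satisfying

$$(a-H)y=(a+S)v,\qquad (a-S)v=(a+H)y'. \tag{10}$$

For a Hermitian matrix $M$, put

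$$E_M(y)=a^2\langle My,y\rangle+\langle MHy,Hy\rangle.$$

**Lemma 3.1** *Every solution of (10) satisfies*

$$E_M(y)-E_M(y')=2a\operatorname{Re}\big(\langle MHy,y\rangle+\langle MHy',y'\rangle\big)+4a\operatorname{Re}\langle MSv,v\rangle, \tag{11}$$

$$\|\nabla v\|\le\tfrac12(1+4d/\alpha)\big(\|\nabla y\|+\|\nabla y'\|\big). \tag{12}$$

*If $0<m_-\le M\le m_+$ and $E_M(y')\le e^{-2\kappa}E_M(y)$ for all solutions of (10), then*

$$\rho_k\le\sqrt{m_+/m_-}\;e^{-\kappa(k-1)}.$$

*Proof* Expanding the squared $M$-norms of the four sides of (10) gives (11). Next, $2av=(a-H)y+(a+H)y'$. Applying $H^{1/2}$ gives (12).

Let $w_j=T^jw_0$, $v_j=(a+S)^{-1}w_j$ and $y_j=(a+H)^{-1}\mathcal C(S)w_{j-1}$. Then $w_j=(a-H)y_j$, and $(y_j,v_j,y_{j+1})$ solves (10). The last claim follows from

$$\|w_k\|^2\le E_I(y_k),\qquad E_I(y_1)\le\|(a+H)y_1\|^2=\|w_0\|^2.\qquad\square$$

For a smooth real function $\chi$, write

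$$G_\chi(u)=h^d\sum_{x,j}\tfrac12\big(\chi(x)+\chi(x+he_j)\big)|\nabla_ju(x)|^2.$$

**Lemma 3.2** *With constants depending only on $\chi$ and on bounds for $b$,*

$$\operatorname{Re}\langle\chi Hu,u\rangle=G_\chi(u)+O(\|u\|\|\nabla u\|), \tag{13}$$

$$\operatorname{Re}\langle\chi Du,u\rangle=-\tfrac12\langle(b\cdot\nabla\chi)u,u\rangle+O(h\|u\|^2+h^2\|\nabla u\|^2). \tag{14}$$

*If $\chi\ge0$, then*

$$|\langle Dv,\chi u\rangle|\le\langle\chi|b|^2v,v\rangle^{1/2}G_\chi(u)^{1/2}+O(\|v\|\|u\|). \tag{15}$$

*Proof* Summation by parts gives (13). With $x'=x+he_j$, the left side of (14) equals

$$h^d\sum_{x,j}b_j(x+\tfrac h2e_j)\,\frac{\chi(x)-\chi(x')}{2h}\operatorname{Re}\big(u(x')\overline{u(x)}\big).$$

Now use $2\operatorname{Re}(u(x')\overline{u(x)})=|u(x)|^2+|u(x')|^2-h^2|\nabla_ju(x)|^2$.

For (15), write $\langle Dv,\chi u\rangle=-\langle v,D(\chi u)\rangle$. Up to a term of norm $O(\|u\|)$,

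$$D(\chi u)(x)=\chi(x)\sum_jb_j(x)\,\tfrac12\big(\nabla_ju(x)+\nabla_ju(x-he_j)\big).$$

The Cauchy–Schwarz inequality finishes the proof. □

To reach the constant $P$ we need a weight that depends on frequency as well as position. Put

$$f(x,\xi)=\lambda(x,\xi)^2(2-|\xi|^2).$$

Then $f\le|b|^2$, with equality at $\xi=b/|b|$.

**Lemma 3.3** *For every $\delta>0$ there are $c>0$, $\varphi\in C_c^\infty(\mathbb R^d)$ and a smooth function $\Phi(x,\xi)$ such that*

$$0\le\Phi\le\bar P+\delta,\qquad \Phi-\varphi\in C_c^\infty(\Omega\times\mathbb R^d),$$

*and, for $x\in\overline\Omega$,*

$$X_b\Phi\ge f+c,\qquad b\cdot\nabla\varphi\ge c. \tag{16}$$

*In particular, $b\cdot\nabla\varphi\ge|b|^2+c$ on $\partial\Omega$.*

*Proof* Fix a small $\epsilon>0$ and a streamline $\gamma:[s_-,s_+]\to\overline\Omega$. By maximality, we can prolong it by less than $\epsilon$ at each end to an interval $[s_-',s_+']$ with $\gamma(s_\pm')\notin\overline\Omega$. By (A1), the prolonged arc is embedded if the prolongation is short.

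Take a thin flow tube around this arc, with end faces outside $\overline\Omega$. Choose coordinates $(s,z)$ in which $b=\partial_s$, and let $\eta$ be the dual coordinates. Then $X_b=\partial_s$. Let $f_0(s,\eta)$ be the value of $f$ over the central arc. We first construct the weight in this tube.

If $\gamma$ is grazing or a single point, take

$$\phi(s)=\int_{s_-'}^s\big(|b(\gamma)|^2+\epsilon\big).$$

Otherwise, choose $s_-<s_1<s_2<s_+$ with $s_1,s_2$ within $\epsilon$ of the respective endpoints. Then $\gamma([s_1,s_2])\subset\Omega$. Define

$$J(s,\eta)=\begin{cases}0,&s<s_1,\\ \max_{s_1\le s'\le s}\int_{s'}^sf_0(\cdot,\eta),&s_1\le s\le s_2,\\ P,&s>s_2,\end{cases}$$

$$\phi(s,\eta)=\epsilon(s-s_-')+\|b\|_\infty^2\,\big|[s_-',s]\setminus[s_1,s_2]\big|+J(s,\eta).$$

Consider a ray in $\Omega$ of duration $s_*$ with $\lambda\ne0$, and write $\xi=\lambda\xi_0$. Along it,

$$\int f=2s_*\lambda^2-\lambda^4\int|\xi_0|^2\le\frac{s_*^2}{\int|\xi_0|^2}\le P.$$

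Thus $0\le J\le P$, and the jump of $J$ at $s_2$ is nonnegative. On $[s_1,s_2]$ the function $J-\int_{s_1}^sf_0$ is nondecreasing. Hence $\partial_s\phi\ge f_0+\epsilon$ in the sense of distributions. For large $|\eta|$ we have $f\le0$ in the tube. There $\phi$ is independent of $\eta$ and $\partial_s\phi\ge\epsilon$.

Mollify $\phi$ in $(s,\eta)$ on a small scale, and make the tube thinner. In both cases we obtain a smooth function $\Phi_\gamma$ with

$$0\le\Phi_\gamma\le\bar P+C\epsilon,\qquad X_b\Phi_\gamma\ge f+\epsilon/2,$$

where $C$ does not depend on $\gamma$. Outside a compact subset of $\Omega\times\mathbb R^d$, it equals a function $\varphi_\gamma(s)$ with $\varphi_\gamma'\ge\epsilon$.

Finitely many of these tubes cover $\overline\Omega$. A cutoff in the variable $z$, extended by zero, is smooth near $\overline\Omega$ and constant along the flow there. Normalizing such cutoffs gives a partition of unity $\chi_\gamma$ with $b\cdot\nabla\chi_\gamma=0$. Take $\Phi=\sum\chi_\gamma\Phi_\gamma$ and $\varphi=\sum\chi_\gamma\varphi_\gamma$, cut off outside a neighbourhood of $\overline\Omega$, with $\epsilon$ small enough. □

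Let $\operatorname{Op}$ denote Weyl quantization on $L^2(\mathbb R^d)$ with semiclassical parameter $1/\omega\to0$. We use the following standard facts; see [16, Chapters 4 and 5] and [17, Section 1].

**(S1)** A symbol with bounded derivatives of all orders gives a uniformly bounded operator. If the symbol is nonnegative, the operator is at least $-C/\omega$.

**(S2)** Let $m\in C_c^\infty$, and let all derivatives of $n$ be uniformly $O(1+|\xi|^2)$. Then

$$\operatorname{Op}(m)\operatorname{Op}(n)=\operatorname{Op}(mn)+O(\omega^{-1}),$$

$$i\omega[\operatorname{Op}(m),\operatorname{Op}(n)]=\operatorname{Op}(\partial_\xi m\cdot\partial_xn-\partial_xm\cdot\partial_\xi n)+O(\omega^{-1}).$$

Also, $\operatorname{Op}(m)$ is $O(\omega^{-N})$ for every $N$ on functions supported at a fixed positive distance from the $x$-projection of $\operatorname{supp}m$.

**(S3)** A bounded sequence $u$ in $L^2$ has a subsequence with a *defect measure* $\nu\ge0$, meaning that $\langle\operatorname{Op}(m)u,u\rangle\to\int m\,d\nu$ for all $m\in C_c^\infty$. The $x$-marginal $\pi_*\nu$ is at most the weak limit of $|u|^2dx$. Equality holds if the upper limit of the Fourier mass of $u$ at frequencies above $R\omega$ tends to zero as $R\to\infty$.

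With $\vartheta=\omega h$, put

$$\lambda_h(x,\xi)=\sum_jb_j(x)\frac{\sin\vartheta\xi_j}{\vartheta},\qquad \beta_h(\xi)=\sum_j\frac{4\sin^2(\vartheta\xi_j/2)}{\vartheta^2}. \tag{17}$$

Applied to functions on $\mathbb R^d$, the stencils of $D$ and $H$ are exactly $i\omega\operatorname{Op}(\lambda_h)$ and $\omega^2\operatorname{Op}(\beta_h)$. As $\vartheta\to0$, these symbols satisfy the bounds in (S2). They converge to $\lambda$ and $|\xi|^2$ locally uniformly, with all derivatives.

**Lemma 3.4** *Assume (4), and fix $\tau,\delta>0$. For all sufficiently late terms of the sequence there is a Hermitian matrix $M$ such that*

$$e^{-2\tau(\bar P+\delta)}-o(1)\le M\le1+o(1),\qquad E_M(y')\le e^{-8\sqrt{\tau/q}}E_M(y)$$

*for all solutions of (10).*

*Proof* **Step 1. The weight.** Put $\omega^2=a\sqrt{\tau/q}$. By (4),

$$h^{-1}\ll\omega^2,\qquad \vartheta\to0,\qquad a\ll q\omega,\qquad \alpha\sqrt q\to\infty.$$

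Take $\Phi$ and $\varphi$ from Lemma 3.3, and put

$$p=e^{-2\tau\Phi},\qquad p_0=e^{-2\tau\varphi},\qquad m=p-p_0.$$

Let $\iota$ be the isometry that extends a grid function as a constant on each grid-centered cube of side $h$. Define

$$M=p_0+\iota^*\operatorname{Op}(m)\iota.$$

Since $M=\iota^*\operatorname{Op}(p)\iota+O(h)$, the bounds on $M$ follow from (S1).

Write $Y=ay$, $Y'=ay'$ and $V=q\omega v$, and set

$$Q(Y)=\omega^{-2}\operatorname{Re}\langle MHY,Y\rangle+\tau^{-1}\operatorname{Re}\langle MDV,V\rangle-2\langle MY,Y\rangle-2a^{-2}\langle MHY,HY\rangle.$$

With $\kappa=4\sqrt{\tau/q}$, identity (11) becomes

$$E_M(y)-E_M(y')-\kappa\big(E_M(y)+E_M(y')\big)=\tfrac\kappa2\big(Q(Y)+Q(Y')\big).$$

Because $(1-\kappa)/(1+\kappa)\le e^{-2\kappa}$, it suffices to prove $Q(Y)+Q(Y')\ge0$. Suppose that this fails along a subsequence, and normalize the offending triples by

$$\|V\|^2+\|Y\|^2+\|Y'\|^2+\omega^{-2}\big(\|\nabla Y\|^2+\|\nabla Y'\|^2\big)=1. \tag{18}$$

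**Step 2. Consequences of the equations.** By (6), (12) and (4),

$$a^{-2}\|HY\|^2\le\frac{4d\sqrt\tau}{\alpha\sqrt q}\to0,\qquad h\|\nabla V\|\le h\sqrt{q\tau}\,(1+4d/\alpha)\to0. \tag{19}$$

The first estimate also holds for $Y'$. Thus (10) gives

$$Y=\omega^{-1}DV+o(1),\qquad Y'=-\omega^{-1}DV+o(1) \tag{20}$$

in norm. The arguments for $Y$ and $Y'$ are identical from here on.

Pass to a subsequence on which all the measures below exist. Let $\mu_V$, $\mu_Y$ and $\mu_G$ be the measures on $\overline\Omega$ given by the limits of $\langle\chi V,V\rangle$, $\langle\chi Y,Y\rangle$ and $\omega^{-2}G_\chi(Y)$. From (15) and (20), for $\chi\ge0$,

$$\int\chi\,d\mu_Y\le\Big(\int\chi|b|^2d\mu_V\Big)^{1/2}\Big(\int\chi\,d\mu_G\Big)^{1/2}. \tag{21}$$

In particular, $2\mu_Y\le|b|^2\mu_V+\mu_G$ on $\overline\Omega$.

**Step 3. The interior measures.** Let $\nu$ be the defect measure of $\iota V$, restricted to $\Omega\times\mathbb R^d$. Away from the boundary,

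$$\iota HY=\omega^2\operatorname{Op}(\beta_h)\iota Y,\qquad \iota DV=i\omega\operatorname{Op}(\lambda_h)\iota V+O(h\|\nabla V\|+h\|V\|). \tag{22}$$

To see the second relation, take $x$ in the cube centered at a grid point $x_0$. Both differences $b_j(x\pm\frac h2e_j)-b_j(x_0\pm\frac h2e_j)$ equal $\nabla b_j(x_0)\cdot(x-x_0)+O(h^2)$, which gives the stated error. It is $o(1)$ by (19).

The additional terms caused by the Dirichlet condition are supported within $O(h)$ of $\partial\Omega$ and have norm $O(h^{-2})=O(\omega^4)$. By (S2) they disappear against symbols in $C_c^\infty(\Omega\times\mathbb R^d)$.

It follows from (20), (22) and (S2) that over $\Omega$ the defect measure of $\iota Y$ is $\lambda^2\nu$. That of $\omega^{-1}\iota\nabla_jY$ is $\xi_j^2\lambda^2\nu$. Moreover,

$$\|\iota Y(\cdot+z)-\iota Y\|\le C(|z|+h)\|\nabla Y\|\le C(\omega|z|+\vartheta).$$

So $\iota Y$ satisfies the condition for equality in (S3). Hence, on $\Omega$,

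$$\mu_V\ge\pi_*\nu,\qquad \mu_Y=\pi_*(\lambda^2\nu),\qquad \mu_G\ge\pi_*(|\xi|^2\lambda^2\nu). \tag{23}$$

**Step 4. Positivity.** The stencil $i\omega\operatorname{Op}(\lambda_h)$ is skew-adjoint. Therefore (22) and (S2) give

$$\operatorname{Re}\langle\operatorname{Op}(m)\iota DV,\iota V\rangle\to-\tfrac12\int X_bm\,d\nu.$$

Also $-(2\tau)^{-1}X_bm=pX_b\Phi-p_0\,b\cdot\nabla\varphi$. Treating the part $p_0$ of $M$ by (13), (14) and (19), we obtain

$$\lim Q(Y)=\int_{\overline\Omega}p_0\,d\big(\mu_G+(b\cdot\nabla\varphi)\mu_V-2\mu_Y\big)+\int\big(pX_b\Phi-p_0\,b\cdot\nabla\varphi-mf\big)\,d\nu. \tag{24}$$

On $\partial\Omega$, use $2\mu_Y\le|b|^2\mu_V+\mu_G$ and $b\cdot\nabla\varphi\ge|b|^2+c$. On $\Omega$, use (23) and (16). This gives

$$\begin{aligned}\lim Q(Y)&\ge c\int_{\partial\Omega}p_0\,d\mu_V+c\int_\Omega p_0\,d(\mu_V-\pi_*\nu)+\int p\,(X_b\Phi-f)\,d\nu\\&\ge c\,(\inf p)\,\mu_V(\overline\Omega).\end{aligned}$$

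The same holds for $Y'$, so we have a contradiction unless $\mu_V=0$.

If $\mu_V=0$, then $\nu=0$, and (21) gives $\mu_Y=\mu_{Y'}=0$. By (18), the two gradient measures then have total mass one. Thus (24) yields $\lim(Q(Y)+Q(Y'))\ge\inf p>0$, again a contradiction. □

**Theorem 3.1** *Assume (A1) and (4). If $k/\sqrt q\to t\in(0,\infty)$, then*

$$\limsup\rho_k\le\exp(-4t^2/\bar P).$$

*Proof* Lemmas 3.1 and 3.4 give

$$\limsup\rho_k\le\exp\big(\tau(\bar P+\delta)-4t\sqrt\tau\big).$$

Let $\delta\to0$ and take $\sqrt\tau=2t/\bar P$. □

## 4 Lower bound for the HSS method

Fix a ray $(\gamma,\xi)$ on $[0,s_*]$ with $\lambda=1$ and $\gamma([0,s_*])\subset\Omega$. We construct wave packets that follow it. In this section $\omega$ is a free parameter with $\omega\to\infty$ and $\vartheta=\omega h\to0$.

**Lemma 4.1** *On a fixed neighbourhood $U\Subset\Omega$ of $\gamma$ there are real functions $\psi_h\to\psi$ in $C^\infty$ with $b\cdot\nabla\psi=1$ and $\nabla\psi(\gamma(s))=\xi(s)$, such that*

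$$D(Ae^{i\omega\psi_h})=e^{i\omega\psi_h}(i\omega A+L_hA), \tag{25}$$

$$H(Ae^{i\omega\psi_h})=\omega^2e^{i\omega\psi_h}\big(\beta_h(\nabla\psi_h)A+\omega^{-1}B_hA\big). \tag{26}$$

*Here $L_hA-LA\to0$ and $B_hA$ is bounded, both in $C^\infty$. These statements are uniform for amplitudes $A$ that are bounded in $C^\infty$ and supported in a fixed compact subset of $U$.*

*Proof* Take a small hypersurface through $\gamma(0)$ transversal to $b$. Solve

$$\lambda_h(x,\nabla\psi_h)=1$$

by characteristics, with the data $\xi(0)\cdot(x-\gamma(0))$ on this hypersurface. In the limit the equation is $b\cdot\nabla\psi=1$, and its characteristics form a flow tube around the embedded arc $\gamma$. The noncharacteristic condition and the embedding persist under small perturbations. This gives $\psi_h$ on a fixed neighbourhood, with the stated convergence.

Next,

$$\omega\big(\psi_h(x\pm he_j)-\psi_h(x)\big)=\pm\vartheta\int_0^1\partial_j\psi_h(x\pm she_j)\,ds.$$

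Divide each stencil by $e^{i\omega\psi_h}$, and expand its numerator in $h$ with $\vartheta$ and $\psi_h$ held fixed.

For $D$, the leading term is $i\omega\lambda_h(x,\nabla\psi_h)A=i\omega A$. The integral remainder is smooth in $(x,h,\vartheta)$ and reduces to $LA$ at $h=\vartheta=0$.

For $H$, the leading term is $\omega^2\beta_h(\nabla\psi_h)A$. The next term is $h^{-1}$ times a smooth function that vanishes at $\vartheta=0$, so it is $O(\omega)$. The remainder is $O(1)$. □

Put $z=a+iq\omega$ and $\zeta=\bar z/z$. Note that $|\zeta|=1$ and $q/|z|\le1/\omega$.

**Lemma 4.2** *Suppose that $k\to\infty$ and*

$$\frac{2kaq}{|z|^2}\to c_1\le s_*,\qquad \frac{2k\omega^2}{a}\to c_2<\infty.$$

*Then*

$$\liminf\rho_k\ge\exp\Big(-c_2\int_0^1|\xi(c_1s)|^2ds\Big).$$

*Proof* Let $A(s,x)$ solve

$$\partial_sA+c_1LA+c_2|\nabla\psi|^2A=0,\qquad 0\le s\le1,$$

with smooth nonzero initial data supported near $\gamma(0)$. Its support stays in a compact subset of $U$. Put $A_j=A(j/k,\cdot)$ and

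$$v_j=\zeta^jz^{-1}A_je^{i\omega\psi_h},\qquad w_j=(a+S)v_j.$$

By (25),

$$w_j=\zeta^je^{i\omega\psi_h}\Big(A_j+\frac qzL_hA_j\Big),\qquad \mathcal C(S)w_j=\zeta^{j+1}e^{i\omega\psi_h}\Big(A_j-\frac q{\bar z}L_hA_j\Big).$$

Now use

$$\mathcal C(H)=I-\frac2aH+\frac2a(a+H)^{-1}H^2.$$

By (26), applied twice, the last term contributes $O(\omega^4/a^2)=O(k^{-2})$. Therefore, uniformly in $j$,

$$\begin{aligned}w_{j+1}-Tw_j=\zeta^{j+1}e^{i\omega\psi_h}\Big[&A_{j+1}-A_j+\frac{2aq}{|z|^2}L_hA_j+\frac{2\omega^2}a|\nabla\psi|^2A_j\\&+\frac qzL_h(A_{j+1}-A_j)\Big]+o(1/k).\end{aligned}$$

The first line in the bracket is $o(1/k)$ by the equation for $A$. The second is $O(1/(\omega k))$. Since $\|T\|\le1$, we get $\|T^kw_0-w_k\|\to0$, and hence

$$\liminf\rho_k\ge\|A(1)\|_{L^2}/\|A(0)\|_{L^2}.$$

The group generated by $L$ is unitary and transports $|A|^2dx$ along the flow. Shrinking the initial support to $\gamma(0)$ gives the claim. □

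**Lemma 4.3** *If $k\to\infty$, $kh\to0$ and $\alpha k\to0$, then $\rho_k\to1$.*

*Proof* We can choose $\omega$ with $k\ll\omega\ll h^{-1}$ and $ak\ll\omega^2$. Fix a nonzero amplitude $A$, and let $w=Ae^{i\omega\psi_h}$. By (25),

$$\mathcal C(S)w-\zeta w=\frac{2a}z(a+S)^{-1}(iq\omega-S)w=O(1/\omega).$$

Since $\nabla\psi\ne0$, the function $\tilde w=w/\beta_h(\nabla\psi_h)$ is a packet of the same form. By (26), $w=\omega^{-2}H\tilde w+O(1/\omega)$. Thus

$$\mathcal C(H)w+w=2a(a+H)^{-1}w=O(a/\omega^2+1/\omega).$$

So $Tw=-\zeta w+o(1/k)$, and the claim follows. □

**Theorem 4.1** *Assume (A1), $k\to\infty$ and $kh\to0$.*

(a) *If $k/\sqrt q\to t\in[0,\infty)$, then for every sequence of parameters $\alpha>0$,*

$$\liminf\rho_k\ge\exp(-4t^2/P).$$

(b) *If $\alpha k\to0$ or $\alpha\gg kqh^2$, then $\rho_k\to1$.*

*Proof* We may pass to subsequences. If $a/k$ is bounded, then $\alpha k=O(k^2h^2)\to0$, and Lemma 4.3 applies. Suppose therefore that $a/k\to\infty$. Choose $\omega_0\to\infty$ with $\omega_0h\to0$ and $k\omega_0^2/a\to0$, and put

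$$\omega^2=\max\Big\{\omega_0^2,\ \frac{2ka}{qs_*}-\frac{a^2}{q^2}\Big\}.$$

The second entry is at most $k^2/s_*^2$, so $\omega h\to0$. Also $2kaq/|z|^2\le s_*$.

If the first entry is the maximum along a subsequence, Lemma 4.2 applies with $c_2=0$ and gives $\rho_k\to1$. This is the case when $a\gg kq$. Together with Lemma 4.3, it proves (b).

Otherwise $c_1=s_*$ and $2k\omega^2/a\le4k^2/(qs_*)$. Under the hypothesis of (a), Lemma 4.2 then gives

$$\liminf\rho_k\ge\exp\Big(-\frac{4t^2}{s_*^2}\int_0^{s_*}|\xi|^2ds\Big).$$

Taking the supremum over rays proves (a). □

## 5 Convergence theorems of the HSS and modified Newton-HSS methods

Each inner loop of Algorithm 2.1 starts from a zero correction. The next lemma shows that these restarts do not destroy the superlinear convergence.

**Lemma 5.1** *Assume (A2) and $\ell\le a$. For any inner stopping rule,*

$$|R_k-\rho_k|\le e^{10k\ell/a}-1,\qquad \|s_k\|\le\frac4a\,e^{10k\ell/a}\|F(u_0)\|.$$

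*Proof* Let $r_j$ and $\Gamma_j$ be the values of $r$ and $\Gamma$ used to compute $s_j$. Put

$$\hat w_j=(a+H)^{-1}r_j,\qquad w_j=(a+H)^{-1}F(u_j).$$

Then $s_j=-2a(a+S)^{-1}(\hat w_j+f_j)$, where $f_j=-(a+H+\Gamma_j)^{-1}\Gamma_j\hat w_j$. Thus

$$\|f_j\|\le(\ell/a)\|\hat w_j\|,\qquad \|s_j\|\le4\|\hat w_j\|.$$

By (8),

$$\hat w_{j+1}=T\hat w_j-(I-T)f_j+(a+H)^{-1}\Gamma_js_j+d_j.$$

Here $d_j$ is the change caused by resetting the residual in step 2.1, and it is zero if there is no reset.

A sweep changes the difference between the true and the stored residual by at most $\ell\|s_j\|$, and a reset removes the accumulated difference. Hence

$$\|w_k-\hat w_k\|+\sum_{j<k}\|d_j\|\le\frac\ell a\sum_{j<k}\|s_j\|.$$

Since $\|T\|\le1$, both $\|\hat w_k-T^kw_0\|$ and $\|w_k-T^kw_0\|$ are at most $(10\ell/a)\sum_{j<k}\|\hat w_j\|$. Induction gives $\|\hat w_j\|\le(1+10\ell/a)^j\|w_0\|$. This proves the bound on $s_k$, and also

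$$\|w_k-T^kw_0\|\le(e^{10k\ell/a}-1)\|w_0\|.$$

The map $F$ is continuous and strongly monotone, hence onto. So $w_0$ ranges over all real vectors, and the bound on $R_k$ follows. □

**Theorem 5.1** *Let Assumption 2.1 hold. Suppose that $\sqrt q\ll h^{-1}\ll q$ and $k/\sqrt q\to t\in(0,\infty)$.*

(a) *If $h\sqrt q\ll\alpha\ll h^2q^{3/2}$, then for any inner stopping rule $R_k-\rho_k\to0$, and*

$$e^{-4t^2/P}\le\liminf R_k\le\limsup R_k\le e^{-4t^2/\bar P}.$$

(b) *If in addition $P_\partial\le P$, then*

$$\lim R_k=\lim\,\inf_{\alpha'>0}\rho_k(\alpha')=e^{-4t^2/P}.$$

*For each fixed $\varepsilon\in(0,1)$, the least $j$ with $R_j\le\varepsilon$ is $(\frac12+o(1))\sqrt{Pq\ln(1/\varepsilon)}$.*

(c) *If instead $\alpha\ll q^{-1/2}$ or $\alpha\gg h^2q^{3/2}$, then $\rho_k\to1$.*

*Proof* In (a) we have $k\ell/a\to0$. By Lemma 5.1, $R_j-\rho_j\to0$ uniformly for $j=O(\sqrt q)$. Theorems 3.1 and 4.1(a) now give (a).

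They also give the limits in (b), because Theorem 4.1(a) allows any sequence of parameters. The iteration count follows since $\rho_j$ is nonincreasing. Part (c) is Theorem 4.1(b). □

Part (c) covers both customary parameters: the minimizer of (2), which is of order $h$, and the choice $\alpha=qh/2$ considered in [1]. In this regime, neither makes any worst-case progress within $O(\sqrt q)$ sweeps. By (7), the results for $R_k$ hold in the Euclidean norm as well when $\alpha\to\infty$. They hold in that norm up to a constant factor in the residual when $\alpha$ is bounded below.

We next give the order of the optimal count without any relation between $h$ and $q$. Let $K(\alpha)$ be the least $k$ with $\rho_k\le\frac12$, and put

$$K_0=\min\{h^{-1},\sqrt q\}+\frac1{h\sqrt q}.$$

**Theorem 5.2** *Let $b$ be fixed and satisfy (A1). There are $c,C,h_0>0$ such that, for all $h\le h_0$ and $q\ge1$,*

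$$cK_0\le\min_{\alpha>0}K(\alpha)\le CK_0.$$

*The upper bound is attained by $\alpha=h\sqrt q$ if $qh^2\le1$, and by $\alpha=h$ otherwise.*

*Proof* If $qh^2>1$ and $\alpha=h$, then (6) gives $\|\mathcal C(H)\|\le1-ch$. This proves the upper bound in that case.

Let $qh^2\le1$ and $a=\sqrt q/h$. Scale $\varphi_0$ so that $b\cdot\nabla\varphi_0\ge2$, and take $M=1-\tau\varphi_0$. For a solution of (10), put $G=\|\nabla y\|^2+\|\nabla y'\|^2$. We have

$$qh^2(1+4d/\alpha)^2\le(1+4d)^2.$$

Thus (6) and (11)–(14) give, for a sufficiently small fixed $\tau$ and small $h$,

$$E_M(y)-E_M(y')\ge2a(1-C\tau)G+2aq\tau\|v\|^2\ge ca(G+q\|v\|^2).$$

Take the inner product of the first equation in (10) with $ay$, and use (6). This yields

$$\begin{aligned}E_I(y)&\le C\big((a+\Lambda)G+a^2\|v\|^2+aq\|v\|\sqrt G\big)\\&\le C\Big(1+\frac\Lambda a+\frac aq+\sqrt q\Big)a(G+q\|v\|^2).\end{aligned}$$

The factor in the large parentheses is $O(K_0)$. Hence $E_M(y')\le(1-c/K_0)E_M(y)$, and Lemma 3.1 gives the upper bound.

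If the lower bound fails, there is a sequence with $h\to0$, $k=o(K_0)$ and $\rho_k\le\frac12$. Since $h^{-1/2}\le K_0\le2/h$, we have $kh\to0$, and we may enlarge $k$ so that $k\to\infty$. Along a subsequence, either $k\ll\sqrt q$ or $kh\sqrt q\to0$.

The first case contradicts Theorem 4.1(a) with $t=0$. In the second case, along a further subsequence, either $\alpha\gg kqh^2$ or $\alpha k=O(k^2qh^2)\to0$. Both contradict Theorem 4.1(b). □

For a fixed mesh Reynolds number $qh/2$, the optimal count is therefore of order $h^{-1/2}$. This is the fourth root of the condition number of $H$, whereas (2) gives the square root.

*Remark 5.1* The non-trapping condition cannot simply be dropped. Suppose that $b\not\equiv0$ in $\Omega$ and that $Lw=0$ for some nonzero $w\in C_c^\infty(\Omega)$. This happens in a planar incompressible flow with an annulus of closed streamlines. For $qh^2\le1$ we have $Sw=O(1)$ and $Hw=O(1)$, so $Tw=w+O(1/a)$.

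Let $k\to\infty$ with $kh\to0$. If $a\gg k$, this relation gives $\rho_k\to1$. If $a=O(k)$, so does Lemma 4.3, whose proof needs only a short arc on which $b\ne0$. For such flows the classical order $h^{-1}$ is thus optimal.

## 6 Examples

*Example 1* The test problem of [2, 4] has $\Omega=(0,1)^2$, $g=e^u$, $h=1/(N+1)$ and convection coefficients $(q,1/h)$. Thus $b=(1,1/(qh))$, which tends to $(1,0)$ under (4). For the limiting flow, $P=P_\partial=1$.

The exponential satisfies (A2) with $\ell=e$ after it is continued affinely for $u>1$. Start from $u_0=0$, as in [4]. For $k=O(\sqrt q)$, Lemma 5.1 gives

$$\|u_k\|_\infty\le h^{-1}\sum_{j<k}\|s_j\|=O(kh/\alpha)\to0.$$

The modification is therefore never encountered, and the upper bound of Theorem 5.1 applies to the original problem.

Table 1 compares (5), for $\varepsilon=10^{-6}$, with the MN-HSS counts in Tables 3–11 of [4]. Each range covers nine runs, with $N=30,40,50$ and forcing terms $0.1,0.2,0.4$.

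**Table 1** Predicted and published total numbers of sweeps

| $q$ | $\frac12\sqrt{q\ln10^6}$ | Counts reported in [4] |
|---|---|---|
| 600 | 45.5 | 44–47 |
| 800 | 52.6 | 49–52 |
| 1000 | 58.8 | 54–58 |

For the linear part of the problem, the optimized bound (2) gives about 136, 180 and 224 sweeps on the three meshes. The experimentally optimal MN-HSS parameters in [4] range from 2.0 to 4.4, and each lies between the corresponding values of $h\sqrt q$ and $h^2q^{3/2}$.

The agreement in Table 1 is an observation, not a consequence of the theorem. The runs use one particular starting vector and the Euclidean norm. They also have $h\sqrt q$ between 0.48 and 1.02, at the edge of the asymptotic regime.

*Example 2* Let $\Omega=(1,3)^2$ and $b=(x_1,-x_2)$ near $\overline\Omega$. Both coordinates are strictly monotone along the flow, so no streamline is grazing.

Parametrize a ray by $|s|\le s_*/2$, with value $(x^0,\xi^0)$ at $s=0$. Then

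$$\int|\xi|^2ds=|\xi^0|^2\sinh s_*.$$

Optimizing over $\xi^0$ makes the quotient in (9) equal to $|x^0|^2s_*^2/\sinh s_*$. The arc lies in $\Omega$ exactly when $e^{s_*/2}<x_j^0<3e^{-s_*/2}$ for $j=1,2$. Consequently,

$$P=9\max_{0<r\le2\ln3}\frac{r^2}{e^r-1}\approx5.83.$$

The largest value of $\int|b|^2ds$ along a streamline is $8$. The exact constant is therefore not the streamline Péclet number. It also records how the flow deforms wave vectors.

## 7 Conclusions

We have determined the worst-case convergence of HSS for centered discretizations of smooth non-trapping flows in the regime (4). When $P_\partial\le P$, the residual decays like $\exp(-4k^2/(Pq))$ on the scale $k\sim\sqrt q$, and no fixed parameter improves this for linear problems. For monotone reactions with bounded derivative, the Newton-HSS and modified Newton-HSS methods obey the same law. To leading order, the forcing terms and the reuse of Jacobians therefore do not affect the worst-case number of sweeps needed to reach a fixed tolerance.

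Several cases remain open. We have not found the exact constant when $P_\partial>P$, or the exact behaviour for parameters between $q^{-1/2}$ and $h\sqrt q$. Tolerances that shrink with the mesh, upwind discretizations and reactions that grow with $q$ are also not covered by the law.
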